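# Eliciting Prioritized Skyline Preferences by Recursive Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

A *p-skyline* preference relation compares tuples using attributes of unequal importance. Mindolin and Chomicki determined the complexity of eliciting such a relation from *superior* and *inferior* examples, when each attribute is totally ordered and is used exactly once. Deciding whether a consistent relation exists is NP-complete, and constructing one, maximal or not, is FNP-complete. Without inferior examples, a maximal consistent relation, if there is one, can be found in time $O(mn^3)$, for $n$ attributes and $m$ non-dominance constraints.

We give a short, self-contained proof of all these statements in the same setting. It rests on one recursive step: enlarge a set of attributes for as long as it can be cut into a more important and a less important part, and then cut it. Maximality follows because a connected series-parallel order on at least two elements always has such a cut. No theory of minimal extensions is needed. The hardness proof uses only one superior and one inferior example.

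## 1 Introduction

A skyline query returns the tuples that no other tuple improves on in the Pareto sense [3]. It cannot express that one attribute matters more than another. The p-skyline framework of Mindolin and Chomicki [10, 11] can, because it combines attributes with two operators of Kießling [8]: $\otimes$ for equal importance and $\&$ for priority.

**Example 1.** Six hotels are rated on amenities ($a$), breakfast ($b$), cleanliness ($c$) and district ($d$). Higher ratings are better.

| | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| $t_0$ | 1 | 1 | 1 | 1 |
| $t_1$ | 2 | 0 | 1 | 1 |
| $t_2$ | 0 | 2 | 1 | 1 |
| $t_3$ | 1 | 1 | 2 | 0 |
| $t_4$ | 1 | 1 | 0 | 2 |
| $t_5$ | 2 | 2 | 0 | 1 |

All six belong to the skyline. Suppose a guest marks $t_0$ as a favorite. The preference $(c\otimes d)\,\&\,(a\otimes b)$ keeps $t_0$ among the best hotels and eliminates $t_5$.

*Elicitation* is the task of finding such an expression from the marked tuples. An inclusion-maximal preference relation is sought, since enlarging the relation can only shrink the query result. The main result of [11] is that elicitation is intractable in general, but polynomial when all marked tuples are favorites.

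The proof in [11] reaches a maximal relation through a sequence of minimal extensions. For this it characterizes importance graphs by the *Envelope* property and generalizes that property in a sixteen-case analysis. It then shows that four syntax tree transformations generate exactly the minimal extensions.

We avoid all three steps by constructing the final expression directly, starting from its root. The proof has three ingredients:

- a five-line recursion that extends any consistent relation to a maximal one (Theorem 1);
- a direct reduction from SAT (Theorem 2);
- a two-pass implementation of the recursion that attains the running time of [11] when there are no inferior examples (Theorem 3).

The only outside result assumed is the completeness of SAT for NP and of its search version for FNP.

Sections 2 and 3 fix the framework. Section 4 contains the algorithm and the theorems. Section 5 credits earlier work, and Section 6 concludes. Complete proofs follow in the Appendix.

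## 2 Basic notations

### 2.1 Binary relations

We identify a directed graph on a given node set with its edge set $P$. For node sets $L$ and $S$, put

$$Ch_P(L)=\{b : (a,b)\in P\text{ for some }a\in L\},\qquad P[S]=P\cap(S\times S).$$

The graph $P[S]$ has node set $S$. *Connectivity* and *components* ignore edge directions. A graph is *asymmetric* if $(a,b)\in P$ implies $(b,a)\notin P$. In particular, an asymmetric graph has no loops.

### 2.2 Preference relations

Let $\mathcal A$ be a set of $n\ge1$ attributes. Each attribute $a$ has an infinite domain with a strict total order $>_a$. Comparing two values takes unit time. For tuples $o,o'$, we write $o\approx_V o'$ if they agree on all attributes in $V$, and we put

$$Bet(o,o')=\{a\in\mathcal A: o.a>_a o'.a\}.$$

## 3 p-skylines

**Definition 1 (p-expression, p-graph).** A *p-expression* $\pi$ over $V\subseteq\mathcal A$, its relation $\succ$ on tuples, and its *p-graph* $P$ on $V$ are defined recursively.

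1. An attribute $a$ is a p-expression over $\{a\}$. Here $o\succ o'$ iff $o.a>_a o'.a$, and $P=\emptyset$.

2. Let $\pi_1,\pi_2$ be p-expressions over disjoint sets $V_1,V_2$, with relations $\succ_1,\succ_2$ and p-graphs $P_1,P_2$. The following are p-expressions over $V_1\cup V_2$:

| expression | relation | p-graph |
|---|---|---|
| $(\pi_1\otimes\pi_2)$ | $(\succ_1\cap\approx_{V_2})\cup(\approx_{V_1}\cap\succ_2)\cup(\succ_1\cap\succ_2)$ | $P_1\cup P_2$ |
| $(\pi_1\,\&\,\pi_2)$ | $\succ_1\cup\,(\approx_{V_1}\cap\succ_2)$ | $P_1\cup P_2\cup(V_1\times V_2)$ |

A *p-skyline relation* is the relation of a p-expression over all of $\mathcal A$. These are the *full* p-skyline relations of [11]. A p-graph has node set $\mathcal A$ unless we specify another.

Edges point from more important to less important attributes. The p-graphs are thus the series-parallel orders [13]. We need only three elementary facts about them.

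**Lemma 1.** *Let $P$ be a p-graph and $S$ a nonempty set of its nodes.*

1. *$P$ is asymmetric.*
2. *$P[S]$ is a p-graph on $S$.*
3. *If $P[S]$ is connected and $|S|\ge2$, then $S$ has a partition into nonempty sets $X,Y$ with $X\times Y\subseteq P$.*

The next lemma translates questions about tuples into questions about graphs. It restates what we need from [11, Theorems 3–5], and we prove it directly from Definition 1.

**Lemma 2.** *Let $\succ,\succ'$ be p-skyline relations with p-graphs $P,P'$.*

1. *$o\succ o'$ iff $o\ne o'$ and $Bet(o',o)\subseteq Ch_P(Bet(o,o'))$.*
2. *${\succ}\subseteq{\succ'}$ iff $P\subseteq P'$.*

## 4 Elicitation of p-skyline relations

### 4.1 Feedback-based elicitation

An instance consists of the ordered attributes, a finite set $\mathcal O$ of tuples, and disjoint sets $G,W\subseteq\mathcal O$ of *superior* and *inferior* examples. A p-skyline relation $\succ$

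- *favors* $G$ if $o\not\succ g$ for all $o\in\mathcal O$ and $g\in G$;
- *disfavors* $W$ if for every $w\in W$ there is $g\in G$ with $g\succ w$.

A *solution* is a p-skyline relation with both properties, represented by a p-expression. The three problems of [11] are the following.

**Problem DF-PSKYLINE.** *Decide whether a solution exists.*

**Problem FDF-PSKYLINE.** *Find a solution, or report that there is none.*

**Problem OPT-FDF-PSKYLINE.** *Find an inclusion-maximal solution, or report that there is none.*

### 4.2 Negative constraints and cuts

Each pair $o\in\mathcal O$, $g\in G$ with $o\ne g$ gives a *negative constraint*

$$(L,R)=(Bet(o,g),\,Bet(g,o)).$$

Let $\mathcal N$ be the system of these constraints, and let $m=\max(1,|\mathcal N|)$. Call an edge set $P\subseteq\mathcal A\times\mathcal A$, not necessarily a p-graph, *feasible* if

$$R\not\subseteq Ch_P(L)\quad\text{for all }(L,R)\in\mathcal N .$$

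By Lemma 2, a p-skyline relation favors $G$ iff its p-graph is feasible. Note that **every subset of a feasible edge set is feasible**.

**Definition 2 (cut).** Let $P$ be feasible. A *$P$-cut* of $C\subseteq\mathcal A$ is a partition $(X,Y)$ of $C$ into nonempty sets such that $P$ has no edge from $Y$ to $X$ and $P\cup(X\times Y)$ is feasible. We call $Y$ its *lower part*.

To find cuts, associate with each constraint the nonempty set $R^\circ=R\setminus Ch_P(L)$. For $y\in C$, the *closure* $cl_C(y)$ is obtained from $Y=\{y\}$ by applying two rules until nothing changes:

- **(R1)** if $(L,R)\in\mathcal N$ and $R^\circ\subseteq Y$, add $L\cap C$ to $Y$;
- **(R2)** if $(u,v)\in P[C]$ and $u\in Y$, add $v$ to $Y$.

**Lemma 3.** *Let $P$ be feasible and $y\in C$. Some $P$-cut of $C$ has $y$ in its lower part iff $cl_C(y)\ne C$. In that case $cl_C(y)$ is the lower part of a $P$-cut. Given the sets $R^\circ$ and the graph $P[C]$, the closure can be computed in time $O(mn+|P[C]|)$.*

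### 4.3 Maximal extensions

The algorithm keeps a global edge set $P$, which is initially a feasible p-graph $P_0$.

**Algorithm 1** `extend(S)`

```
1  if S is empty, return
2  C := any component of P[S]
3  while P[S] has a component D outside C such that C ∪ D has a P-cut:
       C := C ∪ D
4  if |C| ≥ 2:
       take a P-cut (X,Y) of C;  P := P ∪ (X × Y);  extend(X);  extend(Y)
5  extend(S \ C)
```

**Theorem 1 (maximal extension).** *For every feasible p-graph $P_0$, the call* `extend`$(\mathcal A)$ *computes in polynomial time a maximal feasible p-graph containing $P_0$, together with a p-expression for it.*

The reason for maximality is as follows. After line 4, the set $C$ is connected. If a larger feasible p-graph joined $C$ to another component $D$, then $C\cup D$ would be connected in that graph. Lemma 1 would then supply a cut of $C\cup D$, and line 3 would not have stopped.

### 4.4 Using superior and inferior examples

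Enlarging a relation preserves disfavoring. Theorem 1 therefore extends any solution to a maximal one, and it also tests whether a solution is maximal. Together with a reduction from SAT, this gives the results of [11, Theorems 8–10].

**Theorem 2.** *DF-PSKYLINE is NP-complete. FDF-PSKYLINE and OPT-FDF-PSKYLINE are FNP-complete. All three remain so when $|G|=|W|=1$.*

### 4.5 Using only superior examples

If $W=\emptyset$, a solution exists iff the empty graph is feasible, that is, iff $G$ lies in the ordinary skyline of $\mathcal O$. We may then run Algorithm 1 from $P_0=\emptyset$. Two passes over $S$ suffice for line 3. The first adds attributes that can be placed wholly above or wholly below the current set $C$. The second uses closures to try arbitrary cuts. This gives the bound of [11, Theorem 11].

**Theorem 3.** *If $W=\emptyset$, then OPT-FDF-PSKYLINE can be solved in time $O(mn^3)$.*

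**Example 2.** In Example 1, let $G=\{t_0\}$. The constraints are

$$(\{a\},\{b\}),\quad(\{b\},\{a\}),\quad(\{c\},\{d\}),\quad(\{d\},\{c\}),\quad(\{a,b\},\{c\}).$$

Start with $C=\{a\}$. The first pass refuses $b$, accepts $c$ above $a$, and refuses $d$. The second pass accepts both $b$ and $d$, because each time the closure of $a$ is only $\{a,b\}$. The resulting cut is $(\{c,d\},\{a,b\})$. Neither part has a cut of its own, so the output is $(c\otimes d)\,\&\,(a\otimes b)$.

## 5 Related work

### 5.1 Series-parallel orders

Lemma 1 is standard for series-parallel orders [13]. Bechet, de Groote and Retoré [1] axiomatized inclusion between these orders by a rewrite system, which is close in purpose to the transformation rules of [11].

Recursive splitting into series or parallel parts is familiar from sandwich problems for cographs [6] and posets [7]. Those problems forbid individual edges and ask only for existence. Here a constraint forbids a combination of edges, and the answer must be maximal. Line 3 of Algorithm 1 is what secures maximality.

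Algorithms for inclusion-minimal cograph completion [4] insert one vertex at a time into a tree. In this they resemble the algorithm of [11] more than ours. Rules (R1) and (R2) are Horn implications, and we evaluate them by the standard counter method [2, 5].

### 5.2 Preference elicitation

The problems, their complexity classification and the $O(mn^3)$ bound are due to Mindolin and Chomicki [10, 11]. We know of no other earlier proof. Theorem numbers cited from [11] refer to its arXiv version.

We also take from [11] the negative constraints and the reduced sets $R^\circ$. Our SAT gadget adapts the one in [11, Theorem 12], where it shows coNP-hardness of implication between constraint systems. We observe that it can also replace the Envelope-based reduction used there for elicitation. The cut recursion, its maximality proof and its two-pass implementation are, to our knowledge, new.

Meneghetti et al. [9] study the evaluation of p-skyline queries. For a different class of importance models, Wilson, George and O'Sullivan [14] give a greedy consistency test in the lexicographic case and hardness results for more general hierarchies.

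## 6 Conclusion and future work

The complexity of p-skyline elicitation follows from the dominance test, the fact that connected p-graphs split, and one SAT gadget. We have not reproved the Envelope characterization, the classification of minimal extensions, or the results on constraint implication in [11]. The elicitation theorems do not need them.

Algorithm 1 may return a different maximal relation than the algorithm of [11]. An experimental comparison of the two remains to be done.

## Appendix: Proofs

### Proof of Lemma 1 (structure of p-graphs)

(1) Every edge runs from left to right in the expression.

(2) We use induction on the expression. A single attribute is trivial. If $S\subseteq V_i$, then $P[S]=P_i[S]$. Otherwise $P[S]$ is composed from $P_1[S\cap V_1]$ and $P_2[S\cap V_2]$ by the same operator as $P$.

(3) By (2), $P[S]$ has a p-expression. Since $P[S]$ is connected, the outermost operator is $\&$. Let $X$ and $Y$ be the attribute sets of its two operands. ∎

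### Proof of Lemma 2 (dominance and containment)

(1) Put $B=Bet(o,o')$ and $B'=Bet(o',o)$. Since the attribute orders are total, $o\approx_V o'$ iff $V$ is disjoint from $B\cup B'$.

Consider an expression over any set $V$. By induction from Definition 1, $o\succ o'$ excludes $o\approx_V o'$. Write $o\succeq o'$ if one of the two holds. It suffices to prove by induction that

$$o\succeq o'\iff B'\cap V\subseteq Ch_P(B).\tag{1}$$

For a single attribute $a$, both sides say that $a\notin B'$. For $\pi_1\otimes\pi_2$, each side is the conjunction of the corresponding sides for $\pi_1$ and $\pi_2$.

Now take $\pi_1\,\&\,\pi_2$. If $o\approx_{V_1}o'$, both sides reduce to those for $\pi_2$. Otherwise the left side is equivalent to $o\succeq_1o'$, and hence to

$$B'\cap V_1\subseteq Ch_{P_1}(B).\tag{2}$$

No edge enters $V_1$ from $V_2$, so (2) is the part of the right side of (1) that concerns $V_1$. It also implies the part that concerns $V_2$. Indeed, (2) forces $B\cap V_1\neq\emptyset$, since otherwise $B'\cap V_1$ would be empty too and $o\approx_{V_1}o'$. Hence $V_2\subseteq Ch_P(B)$.

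(2) If $P\subseteq P'$, then part 1 gives ${\succ}\subseteq{\succ'}$. If $(a,b)\in P\setminus P'$, choose tuples with $Bet(o,o')=\{a\}$ and $Bet(o',o)=\{b\}$. By part 1, $o\succ o'$ holds and $o\succ' o'$ fails. ∎

### Proof of Lemma 3 (finding cuts)

Let $(X,Y)$ partition $C$ into nonempty sets. Adding $X\times Y$ to $P$ adds $Y$ to the children of $L$ if $L$ meets $X$, and adds nothing otherwise. So $(L,R)$ becomes violated iff $L\cap X\ne\emptyset$ and $R^\circ\subseteq Y$. Thus $P\cup(X\times Y)$ is feasible iff $Y$ is closed under (R1). Also, $P$ has no edge from $Y$ to $X$ iff $Y$ is closed under (R2).

The lower parts of cuts are therefore exactly the nonempty proper subsets of $C$ closed under both rules. The first two claims follow, because $cl_C(y)$ is the least closed set containing $y$.

For the time bound, keep the counter $|R^\circ\setminus Y|$ for each constraint. When a node enters $Y$, update the counters in time $O(m)$ and follow its edges in $P[C]$. When a counter reaches zero, apply (R1) in time $O(n)$. Each node enters at most once, and each constraint fires at most once. ∎

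### Proof of Theorem 1 (maximal extension)

Consider a call on $S\neq\emptyset$. Let $C$ be the result of line 3, and let $Z=S\setminus C$. The subcalls receive the disjoint sets $X,Y,Z$, or only $Z$ if $|C|=1$. No edge of $X\times Y$ lies inside any of these sets. Hence $P[S]=P_0[S]$ when the call on $S$ begins, and $P[S]$ never changes after it ends.

The cut required in line 4 exists. If line 3 enlarged $C$, this is the loop condition. Otherwise $P[C]=P_0[C]$ is connected, and Lemma 1 gives a cut with $X\times Y$ already contained in $P$. By Definition 2, $P$ stays feasible. Let $P^*\supseteq P_0$ be its final value.

*The result is a p-graph.* Since $C$ is a union of components of $P_0[S]$, the graph $P^*$ has no edge between $C$ and $Z$. Its edges between $X$ and $Y$ are exactly $X\times Y$. By induction on $|S|$, the graph $P^*[S]$ therefore has the p-expression

$$\pi_S=(\pi_X\,\&\,\pi_Y)\otimes\pi_Z .$$

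Here the first operand is a single attribute if $|C|=1$, and the second is omitted if $Z=\emptyset$.

*The result is maximal.* Let $Q\supseteq P^*$ be a feasible p-graph. We show that $Q[S]=P^*[S]$ for every call, by induction on $|S|$. The two graphs agree inside $X$, $Y$ and $Z$ by induction. They agree between $X$ and $Y$ because $Q$ is asymmetric and contains $X\times Y$. It remains to exclude an edge of $Q$ between $C$ and a component $D\subseteq Z$ of $P_0[S]$.

Both $Q[C]$ and $Q[D]$ are connected, so such an edge would make $Q[C\cup D]$ connected. By Lemma 1, $C\cup D$ would have a partition into nonempty sets $X',Y'$ with $X'\times Y'\subseteq Q$. Let $P\subseteq Q$ be the edge set during line 3 of this call. Then $P\cup(X'\times Y')$ is feasible, as a subset of $Q$. Moreover $P$ has no edge from $Y'$ to $X'$, as $Q$ is asymmetric. So $(X',Y')$ is a $P$-cut of $C\cup D$, which contradicts the termination of line 3.

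*Time.* The nonempty arguments of the calls are distinct subsets of $\mathcal A$, and any two are nested or disjoint. So there are fewer than $2n$ of them. Each call tests $O(n^2)$ sets for a cut, and by Lemma 3 each test needs at most $n$ closures. ∎

### Proof of Theorem 2 (superior and inferior examples)

We use the completeness of SAT for NP and of its search version FSAT for FNP [12]. A reduction between search problems consists of two logarithmic-space maps, one translating instances and the other translating answers back.

*Membership.* A p-expression has $O(n)$ symbols, and Lemma 2 tests in polynomial time whether it is a solution. Disfavoring is preserved under enlargement. So a solution is maximal iff its p-graph is a maximal feasible p-graph, that is, iff Algorithm 1 adds no edge to it. This is a polynomial test by Theorem 1.

*Hardness.* Let $\varphi$ be a CNF formula in variables $x_1,\dots,x_k$, where $k\geq1$. The attributes are $T$, $F$ and the $2k$ literals, and larger values are preferred. The set $\mathcal O$ consists of the following tuples.

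| tuple | $T$ | $F$ | literals |
|---|---|---|---|
| $g$ | $0$ | $0$ | all $0$ |
| $w$ | $-1$ | $-1$ | all $1$ |
| $u_i$, for each variable $x_i$ | $1$ | $0$ | $-1$ on $x_i$ and $\bar x_i$, otherwise $0$ |
| $v_c$, for each clause $c$ | $0$ | $1$ | $-1$ on the literals of $c$, otherwise $0$ |

Let $G=\{g\}$ and $W=\{w\}$. By Lemma 2, a p-graph describes a solution iff

1. every literal is a child of $T$ or of $F$ (that is, $g\succ w$);
2. for no $i$ are both $x_i$ and $\bar x_i$ children of $T$ (that is, $u_i\not\succ g$);
3. every clause contains a literal that is not a child of $F$ (that is, $v_c\not\succ g$);
4. at least one of $T,F$ is not a child of any literal (that is, $w\not\succ g$).

Given a solution, make $x_i$ true iff it is a child of $T$. By condition 2, every literal that is a child of $T$ is then true. By conditions 1 and 3, every clause contains such a literal. So $\varphi$ is satisfied.

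Conversely, take a satisfying assignment with true literals $\ell_1,\dots,\ell_k$. Then

$$\bigl(T\,\&\,(\ell_1\otimes\dots\otimes\ell_k)\bigr)\otimes\bigl(F\,\&\,(\bar\ell_1\otimes\dots\otimes\bar\ell_k)\bigr)$$

meets all four conditions.

There are finitely many p-graphs, so a maximal solution exists whenever a solution does. Every solution decodes to a satisfying assignment. The reduction therefore serves for all three problems.

The table can be written in logarithmic space. For decoding, $(T,x_i)$ is an edge iff $T$ precedes $x_i$ in the fully parenthesized expression and the least deeply nested operator between them is $\&$. This can be checked with a constant number of counters. ∎

### Proof of Theorem 3 (superior examples only)

Construct $\mathcal N$ in time $O(mn)$. If some $R$ is empty, no graph is feasible and there is no solution. Otherwise run Algorithm 1 from $P_0=\emptyset$. By Theorem 1 and Lemma 2, the output is a maximal solution.

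Every call begins with $P[S]=\emptyset$, so all components are single nodes. We implement line 3 in two passes. The set $P$ does not change during them, and "cut" means $P$-cut.

*First pass.* Scan the nodes $z\in S\setminus C$ once, and add $z$ to $C$ if $(\{z\},C)$ or $(C,\{z\})$ is a cut. Let $K$ be the resulting set.

> **Claim.** Let $K\subseteq U'\subseteq U\subseteq S$, and let $(X,Y)$ be a cut of $U$. Then $K$ meets both $X$ and $Y$, and $(X\cap U',Y\cap U')$ is a cut of $U'$.

Suppose $K\subseteq X$, and pick $z\in Y$. The first pass refused $z$ when its current set was some $K'\subseteq K$. But $K'\times\{z\}\subseteq X\times Y$, so $(K',\{z\})$ was a cut, a contradiction. The case $K\subseteq Y$ is symmetric. Both restricted parts are therefore nonempty. They form a cut because feasibility passes to subsets. This proves the claim.

*Second pass.* Keep a list $\Lambda$, initially $K$, and scan the nodes $z\in S\setminus K$ once. For each $z$, compute $cl_{C\cup\{z\}}(y)$ for successive $y\in\Lambda$, stopping as soon as one of them differs from $C\cup\{z\}$.

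- If one does, add $z$ to $C$, and delete from $\Lambda$ the nodes just tried without success.
- If none does, refuse $z$ and leave $\Lambda$ unchanged.

By Lemma 3 and the claim, a deleted node is not in the lower part of any cut of a set tested later. By the claim, every cut of $C\cup\{z\}$ has a node of $K$ in its lower part. That node is therefore still in $\Lambda$. Thus $z$ is accepted iff $C\cup\{z\}$ has a cut.

By the claim once more, a node refused in this pass cannot become acceptable when $C$ grows. Hence the two passes form a complete execution of line 3. The last successful test supplies the cut for line 4.

*Time.* Every closure computed in a second pass is of one of three kinds.

1. It succeeds, and $z$ is accepted. This happens at most $n$ times per call.
2. It fails, and $y$ is deleted from $\Lambda$. This also happens at most $n$ times per call.
3. It fails, and $z$ is refused. Then $y$ ends up in $C$ and $z$ in $S\setminus C$, so this is the last call whose argument contains both. Each pair $\{y,z\}$ arises in this way at most once in the entire run.

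There are fewer than $2n$ nonempty calls, so $O(n^2)$ closures are computed in total. Each costs $O(mn)$ by Lemma 3.

The first passes make $O(n^2)$ tests in total. Each test checks a single set for closure under (R1), in time $O(mn)$. After line 4, we update the sets $R^\circ$ by removing $Y$ from those whose $L$ meets $X$, in time $O(mn)$ per call. At most $n^2$ edges are ever added to $P$. The total running time is $O(mn^3)$. ∎
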